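# Universal dynamics of the relaxed alternating CQ algorithm on inconsistent split equality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxed alternating CQ algorithm of Yu and Wang converges weakly when the split equality problem $x\in C$, $y\in Q$, $Ax=By$ has a solution. We ask what it can do when there is none. Consider any inconsistent problem in Hilbert spaces with $C,Q$ bounded, $A\ne0$ and $B$ surjective, and any continuous self-map $f$ of the $k$-dimensional ball. We show that the convex functions describing $C$ and $Q$ can be changed away from these sets so that, from an open set of initial points, the algorithm iterates $f$ with arbitrarily small prescribed error per application of $f$. One pair of functions serves all sufficiently small stepsizes if the space of $x$ has dimension at least $2k+3$, and all admissible stepsizes if $\dim\ker A\ge2k+1$. In finite dimensions, the case $k=1$ yields positive topological entropy for all these stepsizes. We also show that, for every inconsistent problem with bounded sets, the accumulated residual eventually separates $A(C)$ from $B(Q)$.

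**MSC:** 47J25; 90C25; 37B40; 65J15

**Keywords:** Split equality problem; Relaxed alternating method; Inconsistent problem; Subgradient projection; Chaos

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty, closed and convex, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Moudafi's split equality problem (SEP) [12] reads

$$\text{find } x\in C,\ y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

We denote its solution set by $S$. For $B=I$ it becomes the split feasibility problem of Censor and Elfving [7], whose standard solver is Byrne's CQ algorithm [6].

The sets are often known only through convex functions,

$$C=\{x\mid c(x)\le0\},\qquad Q=\{y\mid q(y)\le0\}.$$

Relaxed methods, such as that of Moudafi [11], then replace them by the half-spaces

$$C_n=\{x\mid c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad Q_n=\{y\mid q(y_n)+\langle\xi_n',y-y_n\rangle\le0\},$$

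where $\xi_n\in\partial c(x_n)$ and $\xi'_n\in\partial q(y_n)$. Yu and Wang [16, Algorithm 4.1] proposed the iteration

$$\begin{cases}x_{n+1}=x_n-\tau[(x_n-P_{C_n}x_n)+A^*(Ax_n-By_n)],\\ y_{n+1}=y_n-\tau[(y_n-P_{Q_n}y_n)-B^*(Ax_{n+1}-By_n)],\end{cases}\tag{1.2}$$

with an *admissible* stepsize

$$0<\tau<\tau_*:=\big(1+\max(\|A\|^2,\|B\|^2)\big)^{-1}.$$

They proved weak convergence to a solution when $S\neq\emptyset$ and the subdifferentials are bounded on bounded sets.

Whether $S\ne\emptyset$ is seldom known in advance. With exact projections this does little harm, since (1.2) is then a block gradient method for the convex function $\frac12(d_C^2(x)+d_Q^2(y)+\|Ax-By\|^2)$. Exact projection methods for inconsistent problems are treated in [9] and surveyed in [8].

Less is known about relaxed projections. Butnariu et al. [5] studied the inconsistent case under a self-adapting relaxation rule. Bauschke et al. [2] noted that the subgradient projector of $x^2+1$ is the chaotic Newton map. Orabona and D'Orazio [14] found cycles of Polyak's method when the optimal value is underestimated. In these two examples the level set is itself empty and full steps are taken. In (1.2) both sets are nonempty and $\tau$ may be tiny, which leads to the following question.

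**Question 1.1** Which dynamics can (1.2) have when $S=\emptyset$? Do simple data $A,B,C,Q$ and a small stepsize rule out complicated behavior?

We show that they do not. Suppose that $C,Q$ are bounded, $S=\emptyset$, $A\ne0$ and $B$ is surjective. Keeping the problem fixed, and keeping $c,q$ fixed near the sets, we make (1.2) approximately iterate any given continuous self-map of the $k$-dimensional ball (Theorem 4.2). This holds for all small stepsizes if $\dim H_1\ge2k+3$, and for all admissible ones if $\dim\ker A\ge2k+1$. In the opposite direction, Theorem 5.1 extracts a certificate of inconsistency from every run on an inconsistent problem with bounded sets.

The mechanism is as follows. Outside $C$, the vector $x_n-P_{C_n}x_n$ involves the inversion $\xi\mapsto\xi/\|\xi\|^2$, whose derivative at a unit vector is a reflection. Hence (1.2) can perform gradient *ascent* in one direction and convex gradient descent in the others. We prove that a single ascent variable suffices to iterate an arbitrary map (Proposition 3.2).

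Gradient systems with an indefinite metric go back to Brayton and Moser [4]. The use of a clock and two registers to iterate a map by a flow is due to Branicky [3], and our clock is a relaxation oscillator of van der Pol type. Universality theorems in a similar spirit are known for competitive systems [15] and for learning in games [1].

## 2 Preliminaries

We put $\mathcal H=H_1\times H_2$ and $z_n=(x_n,y_n)$, and write $z(t)$, $t\ge0$, for the piecewise linear curve with $z(n\tau)=z_n$. The closed unit ball of $\mathbb R^k$ is denoted by $D$. A continuous self-map of $D$ is extended to $\mathbb R^k$ by composing it with the projection $P_D$. Smooth means $C^\infty$.

**Definition 2.1** A *defining function* of $C$ is a convex function $c:H_1\to\mathbb R$ that is Lipschitz on bounded sets and satisfies $C=\{c\le0\}$.

These are the functions allowed in [11, 16]. If $c(x_n)>0$, then

$$x_n-P_{C_n}x_n=\frac{c(x_n)}{\|\xi_n\|^2}\,\xi_n, \tag{2.1}$$

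and otherwise $P_{C_n}x_n=x_n$. Multiplying $c$ by a positive constant does not change (2.1).

We need two standard tools for modifying convex functions; compare [10].

**Lemma 2.2** *Let $\Phi_0:\mathbb R^d\to\mathbb R$ be smooth, with positive definite Hessian on a compact convex set $\mathcal B$. Then some smooth, convex, globally Lipschitz function $\Phi$ equals $\Phi_0$ near $\mathcal B$.*

*Proof* The Hessian is positive definite on a compact convex neighborhood $\mathcal B_1$ of $\mathcal B$. The supremum $\Phi_1$ of the tangent affine functions of $\Phi_0$ at points of $\mathcal B_1$ is convex and Lipschitz, and equals $\Phi_0$ on $\mathcal B_1$. Let $\Phi_2$ be a mollification of $\Phi_1$. Let $\chi$ be a smooth cutoff that equals $1$ near $\mathcal B$ and is supported in $\operatorname{int}\mathcal B_1$. Put $\Phi=\chi\Phi_1+(1-\chi)\Phi_2$.

For a fine mollification, $\Phi$ is $C^2$-close to $\Phi_0$ on $\operatorname{supp}\chi$. Elsewhere it equals the convex function $\Phi_2$. Its Hessian is therefore positive semidefinite everywhere. □

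**Lemma 2.3** *Let $c_0$ be a defining function of a bounded set $C$. Let $c_1$ be smooth, convex and Lipschitz, with $c_1\le-1$ on $C$ and $c_1\ge\frac12$ on a bounded set $O$. Then $C$ has a defining function that equals $c_0$ near $C$, equals a positive multiple of $c_1$ on $O$, and is smooth if $c_0$ is.*

*Proof* Take a smooth convex $\phi\ge|\cdot|$ with $\phi(t)=|t|$ for $|t|\ge1$. The function $\frac12(t+t'+\phi(t-t'))$ is convex and nondecreasing in each variable. It majorizes $\max(t,t')$, with equality if $|t-t'|\ge1$. Substitute $t=c_0(x)$ and $t'=Rc_1(x)$ with $R$ large. The result equals $c_0$ near $C$ and $Rc_1$ on $O$, and it is at least $c_0>0$ outside $C$. □

The next definition makes "iterating $f$" precise. The value of $u$ is read at every upward crossing of the hyperplane $p=0$.

**Definition 2.4** Let $f:\mathbb R^k\to D$, $\eta>0$ and $M\ge1$. Let $(p,u):[0,\infty)\to\mathbb R\times\mathbb R^k$ be a locally Lipschitz curve such that the zeros of $p$ are isolated. Suppose that the positive zeros at which $p$ passes from negative to positive values form an infinite sequence $t_1<t_2<\cdots$, and put $t_0=0$. The curve is an *$(\eta,M)$-simulation of $f$* if

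1. $1/M\le t_{j+1}-t_j\le M$ for $j\ge0$;
2. $\dot p\ge1/M$ almost everywhere on $[t_j-1/M,\,t_j+1/M]$ for $j\ge1$;
3. $\|u(t_{j+1})-f(u(t_j))\|<\eta$ for $j\ge0$.

Rescaling $p$ or time by a positive constant affects only $M$.

**Definition 2.5** A locally Lipschitz curve $\zeta:[0,\infty)\to\mathbb R^d$ is an *$\varepsilon$-solution in $\mathcal B$* of $\dot\zeta=F(\zeta)$ if $\|\dot\zeta(t)-F(\zeta(t))\|\le\varepsilon$ for almost every $t$ such that $\zeta([0,t])\subseteq\mathcal B$.

## 3 A descent–ascent system that iterates a given map

In this section we fix a continuous map $f:\mathbb R^k\to D$, a number $\eta\in(0,1)$ and an interval $[\mu_-,\mu_+]\subset(0,\infty)$. We first build a model with a clock $(\theta,\rho)\in\mathbb R^2$ and two registers $u,v\in\mathbb R^k$. The clock sweeps through a table of values of $f$ and lingers at the entries that match the register being read.

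Put $\eta_1=\eta/10$. Choose points $u_1,\dots,u_m\in2D$ and smooth functions $\psi_j:\mathbb R^k\to[0,1]$ such that, for every $u\in2D$,

$$\max_j\psi_j(u)=1,\qquad \psi_j(u)>0\ \Rightarrow\ \|u-u_j\|\le\eta_1\ \text{ and }\ \|f(u)-f(u_j)\|\le\eta_1. \tag{3.1}$$

Choose disjoint closed intervals $I_1,\dots,I_m\subset(0,1)$ of positive length, and smooth functions on $\mathbb R$ as follows.

- The functions $\varphi_j,\chi_j$ take values in $[0,1]$ and are supported in $I_j$. Moreover, $\varphi_j=1$ near $\operatorname{supp}\chi_j$, and $\chi_j=1$ on an interval of length $l>0$.
- The function $\sigma$ is nondecreasing and equals $-1$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Moreover, $\sigma'=0$ on each $\pm\operatorname{supp}\chi_j$ and $\sigma'>0$ on each $\pm\operatorname{supp}\varphi_j'$.
- The function $h$ is odd, with $h=0$ on $[0,1]$, $h\le0$ on $[1,2]$, $h\ge-\frac12$ on $[1,\infty)$, $h(2)=-\frac12$ and $h(3)=2$.

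Let $\gamma=\mu_-\eta_1/12$. Take $\Lambda>0$ with $3\exp(-\gamma l\Lambda/\mu_+)\le\eta_1$, and let $\beta=\mu_-/(100(1+\Lambda))$. Define

$$\Psi=\frac\gamma2\sum_j\big[\varphi_j(-\theta)\|v-f(u_j)\|^2+\varphi_j(\theta)\|u-P_Du_j\|^2\big],$$

$$V=\frac{\rho-h(\theta)}{1+\Lambda\sum_j[\chi_j(-\theta)\psi_j(u)+\chi_j(\theta)\psi_j(v)]}.$$

For $\mu\in[\mu_-,\mu_+]$, the model is

$$\dot\theta=\mu V,\qquad \dot\rho=-\beta(\sigma(\theta)+\rho),\qquad \dot u=-\nabla_u\Psi,\qquad \dot v=-\nabla_v\Psi. \tag{3.2}$$

We use the sets

$$\Sigma=[-3,-2]\times[0,\tfrac14]\times2D\times2D,\qquad \mathcal B=[-4,4]\times[-2,2]\times3D\times3D.$$

**Lemma 3.1** *There are $\varepsilon_1>0$ and $M\ge1$ with the following property. For every $\mu\in[\mu_-,\mu_+]$, each $\varepsilon_1$-solution of (3.2) in $\mathcal B$ that starts in $\Sigma$ stays in $\mathcal B$, and its components $(\rho,u)$ form an $(\eta,M)$-simulation of $f$.*

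*Proof* Consider first an exact solution starting in $\Sigma$. It stays in $[-3,3]\times[-1,1]\times2D\times2D$, because $h(\pm3)=\pm2$, $|\sigma|\le1$, and the registers move only toward points of $D$.

*Step 1. The clock completes a cycle.* While $\theta\le-1$, we have $\dot\rho=\beta(1-\rho)$ and $\dot\theta=\mu(\rho-h(\theta))$, where $h(\theta)\le\frac12=h(-2)$. Thus $\theta\le-2$ until $\rho$ reaches $\frac12$. Afterwards $\theta$ increases and reaches $-1$ in finite time, with $\rho\ge\frac12$.

For $-1\le\theta\le2$ and $\rho\ge\frac14$, we have $\dot\theta\ge\mu_-/(4(1+\Lambda))$ and $|\dot\rho|\le2\beta$. By the choice of $\beta$, the variable $\theta$ reaches $2$ while $\rho$ drops by at most $0.24$. So $\rho>\frac14$ during this passage.

Next $\theta$ stays in $(2,3)$ as long as $\rho>-\frac12$, and $\dot\rho=-\beta(1+\rho)$. Hence $\rho$ decreases through $0$. The same argument with reversed signs shows that $\theta$ travels back, and that $\rho$ then increases through $0$ at a time $t^*$ with $\theta(t^*)\in(-3,-2)$.

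*Step 2. The registers apply $f$.* The registers are constant while $|\theta|\ge1$. Consider a passage of $\theta$ through $[-1,0]$, in either direction. During it $u$ is constant and $\frac14\le|\rho|\le1$. The register $v$ moves only while $-\theta$ lies in some $I_j$, and then $\dot v=-\gamma\varphi_j(-\theta)(v-f(u_j))$. We distinguish the intervals as follows.

- If $\psi_j(u)=1$, then $\varphi_j(-\theta)=1$ for a time at least $l\Lambda/\mu_+$. On leaving this interval, $\|v-f(u_j)\|\le\eta_1$, and so $\|v-f(u)\|\le2\eta_1$.
- If $0<\psi_j(u)<1$, then $v$ moves straight toward a point within $\eta_1$ of $f(u)$. Thus $\|v-f(u)\|$ does not exceed the larger of $\eta_1$ and its value on entry.
- The intervals with $\psi_j(u)=0$ are crossed in total time at most $4/\mu_-$. Since $\|\dot v\|\le3\gamma$, they move $v$ by at most $\eta_1$ altogether.

By (3.1), the first case occurs at least once. So the passage ends with $\|v-f(u)\|\le3\eta_1$. In the same way, a passage through $[0,1]$ keeps $v$ constant and ends with $\|u-P_Dv\|\le3\eta_1$.

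One cycle crosses $[-1,0]$, then $[0,1]$ twice, and then $[-1,0]$ again. Since $P_D$ is nonexpansive and fixes the values of $f$, we obtain

$$\|u(t^*)-f(u(0))\|\le6\eta_1<\eta,\qquad \|u(t^*)\|,\ \|v(t^*)\|\le1+3\eta_1<2. \tag{3.3}$$

*Step 3. The cycle survives perturbation.* The zeros of $\rho$ are transversal. So $t^*$ and the state at time $t^*$ depend continuously on the initial point and on $\mu$. By compactness, $t^*$ is bounded above and away from zero, and $\theta(t^*)$ lies in a fixed compact subset of $(-3,-2)$.

Follow the exact solution past $t^*$ until $\rho=\frac14$. Up to that time, the set where $|\rho|\le\frac14$ consists of three intervals, the first possibly a single point. On them we have $\theta\le-2$, $\theta\ge2$ and $\theta\le-2$, respectively.

By Gronwall's inequality, an $\varepsilon_1$-solution with the same initial point stays within $O(\varepsilon_1)$ of the exact one during this time, uniformly in the initial point and in $\mu$. For small $\varepsilon_1$ it therefore stays in $\mathcal B$, and its $\rho$-component has no zero outside the three intervals. On those intervals it satisfies $\dot\rho\ge\beta/2$, $\dot\rho\le-\beta/2$ and $\dot\rho\ge\beta/2$, respectively.

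Its first upward crossing at a positive time thus occurs at $t_1=t^*+O(\varepsilon_1)$. By (3.3), for small $\varepsilon_1$ its state at $t_1$ lies in $\Sigma$ and $\|u(t_1)-f(u(0))\|<\eta$. Restarting at $t_1$ and using induction proves the lemma. □

We now approximate the model by a system derived from a single function. The key point is that the registers influence $V$ only where $\sigma'=0$, whereas $\theta$ influences $\Psi$ only where $\sigma'>0$.

**Proposition 3.2** *Write $w=(p,u,v)\in\mathbb R^{2k+1}$. There exist a smooth function $L(s,w)$ on $\mathbb R\times\mathbb R^{2k+1}$, compact convex sets $\Sigma\subset\mathcal B$, and constants $\varepsilon_0>0$ and $M\ge1$ such that:*

1. *$\nabla_w^2L$ is positive definite on $\mathcal B$;*
2. *$\Sigma$ is the product of two nondegenerate intervals with $2D\times2D$;*
3. *for every $\mu\in[\mu_-,\mu_+]$, each $\varepsilon_0$-solution in $\mathcal B$ of*
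$$\dot s=\mu\,\partial_sL,\qquad \dot w=-\nabla_wL \tag{3.4}$$
*that starts in $\Sigma$ stays in $\mathcal B$, and $(p,u)$ is an $(\eta,M)$-simulation of $f$.*

*Proof* For $\delta\in(0,1)$, put $m_\delta(\theta)=\delta+\sigma'(\theta)/\delta$ and introduce the coordinates

$$s=\int_0^\theta\sqrt{m_\delta(\vartheta)}\,d\vartheta,\qquad p=\frac{\rho}{\sqrt{\beta\delta}}.$$

The images of $\Sigma$ and $\mathcal B$ are again products of intervals and balls, and we keep their names. Define

$$L=\frac1\delta\Big(\sigma(\theta)\rho+\frac{\rho^2}2\Big)+\Psi+\frac{\sqrt\delta}2\big(\|u\|^2+\|v\|^2\big)+\delta\int_0^\theta V(\vartheta,\rho,u,v)\,d\vartheta .$$

Since $\Psi$ is convex in $(u,v)$, the Hessian of $L$ in $(\rho,u,v)$ is at least $(\sqrt\delta-O(\delta))I$ on $\mathcal B$. This gives (1) for small $\delta$, and (2) is clear.

Wherever $\sigma'(\theta)\ne0$, we have $V=\rho$. Hence $\partial_\theta L=m_\delta V+\partial_\theta\Psi$. Moreover, $\sigma'$ has a positive lower bound on the support of $\partial_\theta\Psi$, so $\partial_\theta\Psi/m_\delta=O(\delta)$ on $\mathcal B$. In the old coordinates, (3.4) therefore becomes, uniformly on $\mathcal B$,

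$$\dot\theta=\frac{\mu\,\partial_\theta L}{m_\delta}=\mu V+O(\delta),\qquad \dot\rho=-\beta\delta\,\partial_\rho L=-\beta(\sigma+\rho)+O(\delta^2),$$

$$(\dot u,\dot v)=-\nabla_{u,v}\Psi+O(\sqrt\delta).$$

Fix $\delta$ so small that the total error is below $\varepsilon_1/2$. For small $\varepsilon_0$, every $\varepsilon_0$-solution of (3.4) is then an $\varepsilon_1$-solution of (3.2) in the old coordinates. Lemma 3.1 gives (3). □

## 4 Universality of the relaxed alternating CQ algorithm

Throughout this section we assume the following.

- **(A1)** The sets $C$ and $Q$ are bounded, with given defining functions $c_0$ and $q_0$, and $S=\emptyset$.
- **(A2)** $A\neq0$ and $B$ is surjective.

We first choose the point near which the iterates will move. The sets $A(C)$ and $B(Q)$ are convex, weakly compact and disjoint. So some $r_0\in H_3$ satisfies

$$\sup_{x\in C}\langle r_0,Ax\rangle<\inf_{y\in Q}\langle r_0,By\rangle .$$

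Such vectors form an open set, so we may assume $A^*r_0\ne0$. Also $B^*r_0\ne0$ by (A2). Choose $\bar x$ with $\langle r_0,A\bar x\rangle$ strictly between the two sides. For $t>0$, put

$$r=tr_0,\qquad a=A^*r,\qquad b=B^*r,$$

and choose $\bar y$ with $B\bar y=A\bar x+r$. We fix $t$ so small that

$$\langle a,x-\bar x\rangle\le-3\|a\|^2\quad(x\in C),\qquad \langle b,y-\bar y\rangle\ge2\|b\|^2\quad(y\in Q). \tag{4.1}$$

This is possible because the separation margins have order $t$, while the right-hand sides have order $t^2$.

Let $\bar z=(\bar x,\bar y)$, $e=a/\|a\|$ and $\kappa=\|a\|^2/(\|r\|^2+\|b\|^2)$. For $Z=(X,Y)\in\mathcal H$, write $[Z]_1=X$ and define

$$KZ=\Big(A^*(AX-BY)-\kappa\langle e,X\rangle e,\ \ \frac{\langle b,Y\rangle}{\|b\|^2}\,b-B^*(AX-BY)\Big),$$

$$W_\tau Z=(X,\ Y-\tau B^*AX).$$

Put $\mathcal N=\ker K$. The next lemma describes how the linear part of the algorithm responds to a small force.

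**Lemma 4.1** *The map $Z\mapsto[Z]_1$ sends $\mathcal N$ onto $H_1$. There are operators $T_\tau:\mathcal H\to\mathcal N$, norm-continuous in $\tau\in[0,\tau_*]$, and a constant $M_0$ with the following properties.*

1. *$\Pi_\tau=T_\tau W_\tau$ is a projection onto $\mathcal N$.*
2. *The operator $E_\tau F=[T_\tau(F,0)]_1$ on $H_1$ is self-adjoint, $\langle E_\tau F,F\rangle>0$ for $F\ne0$, and $E_\tau F=F$ for $F\in\ker A$.*
3. *If $0<\tau\le\tau_*$ and $W_\tau(Z_{j+1}-Z_j)=-\tau KZ_j+\tau(F_j,0)$ for $0\le j<n$, then*
$$\Pi_\tau Z_{j+1}=\Pi_\tau Z_j+\tau T_\tau(F_j,0)\qquad(j<n),$$
$$\|Z_n-\Pi_\tau Z_n\|\le M_0\Big(\operatorname{dist}(Z_0,\mathcal N)+\max_{j<n}\|F_j\|\Big).$$

*Proof* Let

$$GZ=AX-\frac{\langle a,X\rangle}{\|r\|^2+\|b\|^2}\,r-BY.$$

The operator $K$ is self-adjoint, and expanding the squares gives

$$\langle KZ,Z\rangle=\|GZ\|^2+\frac{\langle GZ,r\rangle^2}{\|b\|^2}.$$

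So $K\succeq0$ and $\mathcal N=\ker G$. Since $B$ is surjective, every $X$ is the first component of an element of $\mathcal N$, and $G$ is surjective. By the open mapping theorem, $K\succeq\nu I$ on $\mathcal N^\perp$ for some $\nu\in(0,1]$. In particular, the seminorm $|Z|_K=\langle KZ,Z\rangle^{1/2}$ is equivalent to $\operatorname{dist}(Z,\mathcal N)$.

For $0\le\tau\le\tau_*$, both $W_\tau$ and $W_\tau^{-1}$ have norm at most $2$. The off-diagonal blocks of $W_\tau+W_\tau^*-\tau K$ cancel, and the diagonal blocks of $K$ are at most $\tau_*^{-1}I$. Hence

$$W_\tau+W_\tau^*-\tau K\succeq I. \tag{4.2}$$

For $Z,Z'\in\mathcal N$, the first component of the equation $KZ'=0$ gives

$$\langle AX,BY'\rangle=\langle AX,AX'\rangle-\kappa\langle e,X\rangle\langle e,X'\rangle.$$

So $\langle W_\tau Z,Z'\rangle$ is symmetric on $\mathcal N$. By (4.2), the self-adjoint operator $P_{\mathcal N}W_\tau|_{\mathcal N}$ lies between $\frac12I$ and $2I$. Define

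$$T_\tau=(P_{\mathcal N}W_\tau|_{\mathcal N})^{-1}P_{\mathcal N}.$$

Then (1) holds, $T_\tau$ is self-adjoint on $\mathcal H$, and $\langle E_\tau F,F\rangle\ge\frac12\|P_{\mathcal N}(F,0)\|^2>0$ for $F\ne0$. If $AF=0$, then $(F,0)$ lies in $\mathcal N$ and is fixed by $W_\tau$. This proves (2).

The identity in (3) follows from $T_\tau K=0$. For the estimate, let $d=-\tau W_\tau^{-1}KZ$. By (4.2),

$$|Z+d|_K^2-|Z|_K^2=-\frac1\tau\big\langle(W_\tau+W_\tau^*-\tau K)d,d\big\rangle\le-\frac\tau4\|KZ\|^2\le-\frac{\nu\tau}4|Z|_K^2 .$$

It follows that

$$|Z_{j+1}|_K\le\Big(1-\frac{\nu\tau}8\Big)|Z_j|_K+2\tau\|K\|^{1/2}\|F_j\|,$$

and so $|Z_n|_K\le|Z_0|_K+16\nu^{-1}\|K\|^{1/2}\max_{j<n}\|F_j\|$. Finally, $\|\Pi_\tau\|\le4$ gives $\|Z-\Pi_\tau Z\|\le5\operatorname{dist}(Z,\mathcal N)$. □

We can now state the main result.

**Theorem 4.2** *Assume (A1) and (A2). Let $f:\mathbb R^k\to D$ be continuous and let $\eta\in(0,1)$. Suppose that either*

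- *(a) $\dim\ker A\ge2k+1$, or*
- *(b) $\dim H_1\ge2k+3$, and a number $\tau_0\in[0,\tau_*)$ is given.*

*Then there are defining functions $c$ of $C$ and $q$ of $Q$, an open convex set $\Omega\subset\mathcal H$, a constant $M\ge1$ and a set $\mathcal T$ of stepsizes with the following properties.*

1. *In case (a), $\mathcal T=(0,\tau_*)$. In case (b), $\mathcal T$ contains all admissible stepsizes sufficiently close to $\tau_0$.*
2. *We have $c=c_0$ near $C$ and $q=q_0$ near $Q$. The functions $c,q$ are smooth if $c_0,q_0$ are.*
3. *All sequences (1.2) with $\tau\in\mathcal T$ and $z_0\in\Omega$ stay in one closed ball of $\mathcal H$, near which $c(x)$ and $q(y)$ are smooth and positive.*
4. *For each $\tau\in\mathcal T$ there is an $M$-Lipschitz affine map $(p,u):\mathcal H\to\mathbb R\times\mathbb R^k$ with $u(\Omega)\supseteq D$ such that, for every $z_0\in\Omega$, the curve $t\mapsto(p,u)(z(t))$ is an $(\eta,M)$-simulation of $f$.*

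The choice $\tau_0=0$ in (b) covers all sufficiently small stepsizes.

*Proof* The argument has four steps.

*Step 1. We choose coordinates.* Put $\mu_\tau=\langle E_\tau e,e\rangle$. By Lemma 4.1, these numbers lie in an interval $[\mu_-,\mu_+]\subset(0,\infty)$ for $\tau\in[0,\tau_*]$. Let $L,\Sigma,\mathcal B,\varepsilon_0$ be given by Proposition 3.2, and write $\widetilde\nabla L=(\partial_sL,-\nabla_wL)$.

In case (a), let $e_1,\dots,e_{2k+1}$ be orthonormal vectors in $\ker A$. In case (b), choose them in $\{e,E_{\tau_0}e\}^\perp$ with $\langle E_{\tau_0}e_i,e_j\rangle=\delta_{ij}$. In both cases $e_i\perp e$. Define the surjection

$$J:H_1\to\mathbb R^{2k+2},\qquad JX=\big(\langle e,X\rangle,\langle e_1,X\rangle,\dots,\langle e_{2k+1},X\rangle\big).$$

The matrices $JE_\tau J^*$ are positive definite and continuous in $\tau\in[0,\tau_*]$. They equal $\operatorname{diag}(\mu_\tau,I)$ for every $\tau$ in case (a), and for $\tau=\tau_0$ in case (b). We can therefore choose $\mathcal T$ as in (1) such that

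$$\|JE_\tau J^*-\operatorname{diag}(\mu_\tau,I)\|\,\max_{\mathcal B}\|\widetilde\nabla L\|\le\frac{\varepsilon_0}2\qquad(\tau\in\mathcal T). \tag{4.3}$$

*Step 2. We construct two convex functions and compute their relaxed projections.* Fix a compact convex neighborhood $\mathcal B'$ of $\mathcal B$ on which $\nabla_w^2L$ is positive definite. For small $\varepsilon>0$, the function

$$\frac{1+\kappa}2s^2+\varepsilon L(s,w)$$

has positive definite Hessian on $\mathcal B'$, because the Schur complement of its $w$-block is $1+\kappa+O(\varepsilon)$. Let $\Phi$ be its extension from $\mathcal B'$ given by Lemma 2.2. For $\lambda>0$, set

$$c_1(x)=1+\frac{\langle a,x-\bar x\rangle}{\|a\|^2}+\frac{\lambda^2}{\|a\|^2}\,\Phi\Big(\frac{J(x-\bar x)}\lambda\Big),\qquad q_1(y)=1-\frac{\langle b,y-\bar y\rangle}{\|b\|^2}.$$

Since $\Phi$ is Lipschitz, the last term of $c_1$ tends to zero uniformly on bounded sets as $\lambda\to0$. Let $O_1$ and $O_2$ be the open balls about $\bar x$ and $\bar y$ of radius $R=\frac14\min(\|a\|,\|b\|)$. By (4.1), for each small $\varepsilon$ we can choose $\lambda\le\varepsilon^2$ so that

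$$c_1\le-1\text{ on }C,\quad c_1\ge\tfrac12\text{ on }O_1,\qquad q_1\le-1\text{ on }Q,\quad q_1\ge\tfrac12\text{ on }O_2. \tag{4.4}$$

From now on, constants in $O(\cdot)$ do not depend on $\varepsilon,\lambda,\tau,n$ or the initial point.

Let $x=\bar x+\lambda X$ with $JX=(s,w)\in\mathcal B'$. Then

$$c_1(x)=1+\frac{\lambda s}{\|a\|}+O(\lambda^2),\qquad \nabla c_1(x)=\frac{e+d}{\|a\|},\qquad d=\frac{\lambda}{\|a\|}J^*\nabla\Phi(s,w).$$

We use the expansion

$$\frac{e+d}{\|e+d\|^2}=e+d-2\langle e,d\rangle e+O(\|d\|^2).$$

Since $e_i\perp e$, the reflection in this formula reverses only the sign of $\partial_s\Phi$. We obtain

$$\begin{aligned}\frac{c_1(x)\nabla c_1(x)}{\|\nabla c_1(x)\|^2}&=a+\lambda se+\lambda J^*(-\partial_s\Phi,\nabla_w\Phi)+O(\lambda^2)\\&=a-\lambda\big(\kappa se+\varepsilon J^*F\big),\qquad\text{where } F=\widetilde\nabla L(JX)+O(\varepsilon).\end{aligned}\tag{4.5}$$

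The remainder can be absorbed into $F$ because it lies in the range of $J^*$, as $\nabla c_1(x)$ does, and because $\lambda\le\varepsilon^2$. For $y=\bar y+\lambda Y$ we have exactly

$$\frac{q_1(y)\nabla q_1(y)}{\|\nabla q_1(y)\|^2}=-b+\lambda\frac{\langle b,Y\rangle}{\|b\|^2}\,b. \tag{4.6}$$

Run (1.2) with the functions $c_1,q_1$, and write $z_n=\bar z+\lambda Z_n$ with $Z_n=(X_n,Y_n)$. Suppose that $z_n\in O_1\times O_2$ and $JX_n\in\mathcal B'$. Since $A\bar x-B\bar y=-r$, the constant terms of (4.5) and (4.6) cancel in (1.2). What remains is

$$W_\tau(Z_{n+1}-Z_n)=-\tau KZ_n+\tau(\varepsilon J^*F_n,0),\qquad F_n=\widetilde\nabla L(JX_n)+O(\varepsilon). \tag{4.7}$$

*Step 3. The iterates follow the descent–ascent system.* Choose a compact convex set $\Sigma_0\subset\operatorname{int}\Sigma$ whose projection onto the $u$-coordinates contains $D$. By Lemma 4.1, there is a linear map $\iota:\mathbb R^{2k+2}\to\mathcal N$ with $J[\iota\zeta]_1=\zeta$. Define

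$$\Omega=\{\bar z+\lambda(\iota\zeta+Z')\mid\zeta\in\Sigma_0,\ \|Z'\|<\varepsilon\},\qquad \zeta_n=J[\Pi_\tau Z_n]_1 .$$

The set $\Omega$ is open and convex. For $z_0\in\Omega$ and small $\varepsilon$, we have $\zeta_0\in\Sigma$, $Z_0=O(1)$ and $\operatorname{dist}(Z_0,\mathcal N)<\varepsilon$.

We claim that, for small $\varepsilon$, the condition $\zeta_0,\dots,\zeta_n\in\mathcal B$ implies that $\|z_n-\bar z\|\le R/2$ and that (4.7) holds with $\|F_n\|\le1+\max_{\mathcal B'}\|\widetilde\nabla L\|$.

Assume this for all smaller indices. Lemma 4.1(3) gives $Z_n-\Pi_\tau Z_n=O(\varepsilon)$ and

$$\zeta_{j+1}=\zeta_j+\varepsilon\tau\,JE_\tau J^*F_j\qquad(j<n). \tag{4.8}$$

Summing the identity in Lemma 4.1(3) and using (4.8), we find

$$\Pi_\tau Z_n=\Pi_\tau Z_0+T_\tau\big(J^*(JE_\tau J^*)^{-1}(\zeta_n-\zeta_0),\,0\big)=O(1).$$

Hence $z_n-\bar z=O(\varepsilon^2)$ and $JX_n=\zeta_n+O(\varepsilon)$. For small $\varepsilon$ this gives $\|z_n-\bar z\|\le R/2$ and $JX_n\in\mathcal B'$. So (4.7) holds at index $n$ with the stated bound, which proves the claim. We have also shown that $F_n=\widetilde\nabla L(\zeta_n)+O(\varepsilon)$.

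Let $\zeta(t)$ be the piecewise linear curve with $\zeta(\varepsilon\tau n)=\zeta_n$. As long as it stays in $\mathcal B$, (4.8) gives, almost everywhere,

$$\dot\zeta=JE_\tau J^*\,\widetilde\nabla L(\zeta)+O(\varepsilon).$$

By (4.3), we can fix $\varepsilon$ so small that, for all $\tau\in\mathcal T$ and $z_0\in\Omega$, this curve is an $\varepsilon_0$-solution of (3.4) in $\mathcal B$ with $\mu=\mu_\tau$. By Proposition 3.2, it never leaves $\mathcal B$, and its $(p,u)$-components simulate $f$. In particular, $\|z_n-\bar z\|\le R/2$ for all $n$.

The affine map required in (4) consists of the $(p,u)$-components of

$$z\mapsto J\big[\Pi_\tau(z-\bar z)/\lambda\big]_1.$$

This last map sends $\bar z+\lambda\iota\zeta$ to $\zeta$, so $u(\Omega)\supseteq D$. Its Lipschitz constant is bounded independently of $\tau$, and its value at $z(t)$ is $\zeta(\varepsilon t)$. Thus (4) holds after enlarging $M$.

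*Step 4. We restore the original sets.* By (4.4) and Lemma 2.3, there are defining functions $c$ of $C$ and $q$ of $Q$ that satisfy (2) and are positive multiples of $c_1,q_1$ on $O_1,O_2$. By (2.1), they generate the same sequences from $\Omega$ as $c_1,q_1$ do. This proves (3) and (4) for $c,q$. □

**Corollary 4.3** *Apply Theorem 4.2 with $k=1$, $f(u)=\sin2\pi u$ and $\eta=\frac14$. This requires (A1), (A2), and either $\dim\ker A\ge3$ or $\dim H_1\ge5$. For every $\tau\in\mathcal T$, the following statements hold.*

1. *No sequence (1.2) starting in $\Omega$ converges weakly, and each satisfies $\limsup_{m,n\to\infty}\|z_m-z_n\|\ge2M^{-3}$.*
2. *For every sequence of signs $\omega_j\in\{-1,1\}$, there is $z_0\in\Omega$ such that $\omega_j\,u(z(t_j))\in[\frac14,\frac34]$ for all $j\ge0$.*
3. *If $\dim\mathcal H<\infty$, the iteration map has topological entropy at least $(\tau/M)\log2$ on a compact forward invariant set.*

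*Proof* By Definition 2.4(2), the function $p(z(t))$ takes values at least $M^{-2}$ and at most $-M^{-2}$ near every $t_j$, $j\ge1$. Since $p$ is affine and $M$-Lipschitz, (1) follows.

Write $U_j(z_0)=u(z(t_j))$. We first compare two curves $z(t)$ and $z'(t)$ that start in $\Omega$ and stay within distance $d$ of each other on $[0,(j+1)M]$, where $0<d<1/(4M^3)$.

For $1\le i\le j$, Definition 2.4(2) shows that $p(z'(t))$ is negative at $t_i-2M^2d$ and positive at $t_i+2M^2d$. These windows are disjoint, and each contains an upward crossing of $z'$. Hence $t_i'\le t_i+2M^2d$. By symmetry, $|t_i-t_i'|\le2M^2d$.

The curves have uniformly bounded speed, by Theorem 4.2(3) and the bounds $\|x_n-P_{C_n}x_n\|\le d_C(x_n)$ and $\|y_n-P_{Q_n}y_n\|\le d_Q(y_n)$. Therefore

$$|U_i(z_0)-U_i(z_0')|\le M'd\qquad(0\le i\le j), \tag{4.9}$$

with $M'$ independent of $j$. The iteration map is continuous on the ball in Theorem 4.2(3). So (4.9) shows that every $U_j$ is continuous on $\Omega$.

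Put $I=[\frac14,\frac34]$. Since $\Omega$ is convex and $u(\Omega)\supseteq[-1,1]$, the function $U_0$ maps some closed segment in $\Omega$ onto $\omega_0I$. Suppose that $U_j$ maps a closed segment onto $\omega_jI$. At the endpoints of $\omega_jI$, the map $f$ takes the values $1$ and $-1$. So $U_{j+1}$ takes values above $\frac34$ and below $-\frac34$ on this segment, and it maps a closed subsegment onto $\omega_{j+1}I$. The nested segments have a common point, which proves (2).

For (3), take the closure of the union of all orbits starting in $\Omega$. It is compact and forward invariant. Fix $d<\min\{1/(4M^3),\,1/(2M')\}$. By (2) and (4.9), there are $2^{j+1}$ orbits, any two of which are more than $d$ apart at some index $n\le(j+1)M/\tau+1$. The definition of entropy by separated sets gives the bound. □

**Remark 4.4** The functions $c,q$ depend on $f$ and $\eta$. The oscillations take place in a small neighborhood of $\bar z$, although their size does not shrink as $\tau\to0$. We make no claim about typical defining functions, and we do not claim that the dimension bounds are optimal.

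## 5 A certificate of inconsistency

However irregular the iterates are, their accumulated residual remains informative. In this section $A$, $B$ and the defining functions are arbitrary. The proof extends the Lyapunov estimate of [16] to pairs that are not solutions. Summing cuts to obtain a certificate is a familiar idea; see [13].

**Theorem 5.1** *Let $C,Q$ be bounded and $S=\emptyset$. Let $\{(x_n,y_n)\}$ be generated by (1.2) with an admissible stepsize, and put $R_N=\sum_{n<N}(Ax_{n+1}-By_n)$. Then*

$$\lim_{N\to\infty}\ \inf_{x\in C,\ y\in Q}\langle R_N,Ax-By\rangle=+\infty .$$

*In particular, $R_N$ strictly separates $A(C)$ from $B(Q)$ for all large $N$.*

*Proof* Write

$$g_n=x_n-P_{C_n}x_n,\quad g_n'=y_n-P_{Q_n}y_n,\quad r_n=Ax_n-By_n,\quad r_n'=Ax_{n+1}-By_n.$$

Fix $x\in C$ and $y\in Q$. Since $C\subseteq C_n$, we have $\langle g_n,x_n-x\rangle\ge\|g_n\|^2$, and likewise for $g_n'$. With the Cauchy–Schwarz inequality, (1.2) gives

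$$\|x_{n+1}-x\|^2\le\|x_n-x\|^2-2\tau\|g_n\|^2-2\tau\langle r_n,Ax_n-Ax\rangle+\frac{\tau^2}{\tau_*}\big(\|g_n\|^2+\|r_n\|^2\big),$$

$$\|y_{n+1}-y\|^2\le\|y_n-y\|^2-2\tau\|g'_n\|^2+2\tau\langle r'_n,By_n-By\rangle+\frac{\tau^2}{\tau_*}\big(\|g'_n\|^2+\|r'_n\|^2\big).$$

The two inner products satisfy

$$2\langle r_n,Ax_n-Ax\rangle=\|r_n\|^2+\|Ax_n-Ax\|^2-\|By_n-Ax\|^2,$$

$$2\langle r'_n,By_n-By\rangle=\|Ax_{n+1}-Ax\|^2-\|r'_n\|^2-\|By_n-Ax\|^2+2\langle r_n',Ax-By\rangle .$$

Put

$$\Gamma_n=\|x_n-x\|^2+\|y_n-y\|^2-\tau\|Ax_n-Ax\|^2,\qquad \Delta_n=\|g_n\|^2+\|g_n'\|^2+\|r_n\|^2+\|r_n'\|^2.$$

Adding the two inequalities and summing over $n<N$ yields

$$2\tau\langle R_N,Ax-By\rangle\ge\Gamma_N-\Gamma_0+\tau\Big(1-\frac\tau{\tau_*}\Big)\sum_{n<N}\Delta_n. \tag{5.1}$$

Here $\Gamma_0$ is bounded over $C\times Q$, and $\Gamma_N\ge(1-\tau\|A\|^2)\|z_N-(x,y)\|^2\ge0$. If $\sum_n\Delta_n=\infty$, the assertion follows from (5.1).

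Otherwise $\Delta_n\to0$, and we claim that $\|z_n\|\to\infty$. If not, some subsequence converges weakly. The subgradients along it are bounded, so (2.1) gives $\limsup c(x_n)\le0$ and $\limsup q(y_n)\le0$ along it. Also $r_n\to0$. By weak lower semicontinuity, the weak limit lies in $S$, a contradiction.

Hence $\Gamma_N\to\infty$ uniformly over $C\times Q$, and (5.1) again gives the assertion. □

## 6 An example

The results apply to very simple data.

**Example 6.1** Let $H_1=\mathbb R^4$ and $H_2=H_3=\mathbb R$. Let $Ax$ be the first coordinate of $x$, let $B=I$, and take

$$c_0(x)=\|x\|^2-1,\qquad q_0(y)=(y-2)(y-3).$$

The problem asks for a point of the unit ball whose first coordinate lies in $[2,3]$.

Here $S=\emptyset$, $\dim\ker A=3$ and $\tau_*=\frac12$. In the notation of Section 4,

$$\kappa=\tfrac12,\qquad \mathcal N=\{(X,Y)\mid Y=\tfrac12AX\},\qquad \mu_\tau=\frac4{5-2\tau}.$$

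By Corollary 4.3, the ball and the interval have smooth defining functions, equal to $c_0$ and $q_0$ near these sets, for which (1.2) has positive topological entropy for every $\tau\in(0,\frac12)$. By Theorem 5.1, every run nevertheless satisfies $R_N\to-\infty$.

## References

1. Andrade, G.P., Frongillo, R., Piliouras, G.: Learning in matrix games can be arbitrarily complex. In: Proceedings of the 34th Conference on Learning Theory, PMLR **134** (2021)
2. Bauschke, H.H., Wang, C., Wang, X., Xu, J.: On subgradient projectors. SIAM J. Optim. **25**, 1064–1082 (2015)
3. Branicky, M.S.: Universal computation and other capabilities of hybrid and continuous dynamical systems. Theor. Comput. Sci. **138**, 67–100 (1995)
4. Brayton, R.K., Moser, J.K.: A theory of nonlinear networks. I. Q. Appl. Math. **22**, 1–33 (1964)
5. Butnariu, D., Censor, Y., Gurfil, P., Hadar, E.: On the behavior of subgradient projections methods for convex feasibility problems in Euclidean spaces. SIAM J. Optim. **19**, 786–807 (2008)
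6. Byrne, C.: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441–453 (2002)
7. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
8. Censor, Y., Zaknoon, M.: Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review. arXiv:1802.07529 (2018)
9. Combettes, P.L.: Inconsistent signal feasibility problems: least-squares solutions in a product space. IEEE Trans. Signal Process. **42**, 2955–2966 (1994)
10. Ghomi, M.: The problem of optimal smoothing for convex functions. Proc. Am. Math. Soc. **130**, 2255–2259 (2002)
11. Moudafi, A.: A relaxed alternating CQ-algorithm for convex feasibility problems. Nonlinear Anal. **79**, 117–121 (2013)
12. Moudafi, A.: Alternating CQ-algorithm for convex feasibility and split fixed-point problems. J. Nonlinear Convex Anal. **15**, 809–818 (2014)
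13. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. **35**, 52–78 (2010)
14. Orabona, F., D'Orazio, R.: New perspectives on the Polyak stepsize: surrogate functions and negative results. arXiv:2505.20219 (2025)
15. Smale, S.: On the differential equations of species in competition. J. Math. Biol. **3**, 5–7 (1976)
16. Yu, H., Wang, F.: Relaxed alternating CQ algorithms for the split equality problem in Hilbert spaces. J. Inequal. Appl. (2018)
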